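# A Sharp Angle Criterion and Worst-Case Examples for a Descent Dai-Liao Method with a Modified Secant Equation

Claude

*Autonomous unpublished manuscript*

The descent Dai-Liao method of Livieris and Pintelas uses a modified secant equation with a free vector $u_k$, required only to make an acute angle with the step $s_k$. We determine how far its convergence theory extends for functions with a Lipschitz gradient and a bounded level set. For a nonincreasing positive sequence $c_k$, a lower bound of order $c_k$ on the cosine of this angle guarantees convergence if and only if $\sum c_k^2=\infty$. This holds for Wolfe steps, and for Armijo steps on uniformly convex functions. With $u_k=-g_k$, the method converges under the strong Wolfe conditions, but under the Wolfe conditions it can approach a cycle of nonstationary points of a coercive polynomial in two variables. With $u_k=s_k$ and Wolfe steps, it finds a gradient of norm below $\varepsilon$ in $O(\varepsilon^{-4})$ iterations. For Wolfe constants $\sigma_1\le 1/2\le\sigma_2$, this order is attained in ten variables, and the gradients need not tend to zero.

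## 1. Introduction

Our subject is the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

for a smooth function $f$ with gradient $g$. A conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$, starting with $d_0=-g_0$ and forming each later direction from the current gradient and the previous direction. Two lines of work on these methods meet in the algorithm studied here.

The first line builds curvature information into the update. Dai and Liao [1] did this with the secant equation and a parameter $t\ge0$. Yabe and Takano [2] and Babaie-Kafaki et al. [3] used instead the modified secant equation of [4, 5], which involves function values and a free vector $u$.

The second line enforces sufficient descent for every line search, either through the update parameter [6] or by rescaling the gradient term [7]. Livieris and Pintelas [8] combined the parameter of [3] with the rescaling of [7]. Related combinations appear in [9, 10].

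Two theorems are stated in [8]: $g_k\to0$ for uniformly convex functions with Armijo steps, and $\liminf\|g_k\|=0$ for general functions with Wolfe steps and a truncated parameter. The algorithm allows any $u$ with $s^Tu>0$. However, both proofs use a bound [8, Lemma 1] which is valid for $u=s$, the choice made in the experiments, and is not valid for arbitrary $u$. Analyses that allow a general $u$, such as [2, 10], keep the angle between $u$ and $s$ uniformly away from $\pi/2$. To our knowledge, the exact requirement on $u$ has not been identified, and no iteration bound has been published for the method of [8].

We prove the following for every $t\ge0$, assuming a Lipschitz gradient and a bounded level set.

1. A nonincreasing lower bound of order $c_k$ on $\cos\angle(u_k,s_k)$ makes the two theorems true if and only if $\sum c_k^2=\infty$ (Theorems 1, 2 and 4). In particular, both are false for unrestricted $u$.
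2. The choice $u_k=-g_k$ always satisfies $s_k^Tu_k>0$. It gives convergence with strong Wolfe steps, but can fail with Wolfe steps on a coercive polynomial in the plane (Theorems 2 and 5).
3. For $u_k=s_k$ and Wolfe steps, $O(\varepsilon^{-4})$ iterations suffice to reach $\|g_k\|<\varepsilon$ (Theorem 3). If the Wolfe constants satisfy $\sigma_1\le1/2\le\sigma_2$, no choice of $u$ or of a fixed $t$ improves the exponent in ten variables, or turns $\liminf$ into $\lim$ in four variables (Theorem 6).

Our positive results develop the argument of Gilbert and Nocedal [11], also used in [1, 8], which plays slowly turning directions against a bounded level set. Cycling examples go back to Powell [12]. Dai [13] and Mascarenhas [14] realized such examples for quasi-Newton methods by polynomial interpolation and extension theorems. Recent failures under Wolfe-type searches concern vector optimization [15] and BFGS-type methods with unbounded level sets [16].

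As regards complexity, steepest descent has worst-case exponent $2$ in $1/\varepsilon$, as shown in [17] by interpolating a prescribed run. Bounds for restarted conjugate gradient methods are given in [18], and bounds for strongly convex problems with exact searches in [19].

Section 2 recalls the algorithm, Section 3 proves the positive results, Section 4 contains the examples, and Section 5 concludes. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm is Euclidean.

## 2. Algorithm

Let $\rho_k=1$ if $\|s_k\|\le1$ and $\rho_k=0$ otherwise. For a vector $u_k$ with $s_k^Tu_k>0$, put

$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad \tilde y_k=y_k+\rho_k\frac{\max\{\theta_k,0\}}{s_k^Tu_k}u_k. \tag{2}$$

Algorithm MDL⁺-CG of [8] stops if the gradient vanishes, and otherwise uses

$$d_{k+1}=-\Big(1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\Big)g_{k+1}+\beta_{k+1}d_k,\qquad
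\beta_{k+1}=\max\Big\{\frac{g_{k+1}^T\tilde y_k}{d_k^T\tilde y_k},0\Big\}-t\frac{g_{k+1}^Ts_k}{d_k^T\tilde y_k}. \tag{3}$$

Algorithm MDL-CG omits the truncation at zero in (3). Both satisfy $g_k^Td_k=-\|g_k\|^2$. (The square in the first denominator is missing in [8, (17)], but is used in the analysis there.)

We describe a step by its direction, its length, and its two end slopes:

$$w_k=\frac{d_k}{\|d_k\|},\quad \ell_k=\|s_k\|,\quad a_k=-g_k^Tw_k=\frac{\|g_k\|^2}{\|d_k\|},\quad b_k=g_{k+1}^Tw_k. \tag{4}$$

With $0<\sigma_1<\sigma_2<1$, the Wolfe conditions become

$$f_k-f_{k+1}\ge\sigma_1a_k\ell_k,\qquad b_k\ge-\sigma_2a_k. \tag{5}$$

The strong Wolfe conditions also require $b_k\le\sigma_2a_k$. The Armijo rule, with $\delta,\lambda\in(0,1)$, takes the largest $\alpha_k\in\{1,\lambda,\lambda^2,\dots\}$ for which $f_k-f_{k+1}\ge\delta a_k\ell_k$.

Set $\zeta_k=\rho_k\max\{\theta_k,0\}/\ell_k$. Then

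$$\theta_k=6(f_k-f_{k+1})+3\ell_k(b_k-a_k),\quad \tilde y_k=y_k+\zeta_k\frac{u_k}{w_k^Tu_k},\quad D_k:=w_k^T\tilde y_k=a_k+b_k+\zeta_k. \tag{6}$$

We have $a_k+b_k>0$ under (5), and also for uniformly convex $f$. Let $P_k$ be the orthogonal projector onto $g_k^\perp$. Then (3) reads

$$d_{k+1}=-g_{k+1}+m_kP_{k+1}w_k,\qquad m_k=\frac{\max\{g_{k+1}^T\tilde y_k,0\}-t\ell_kb_k}{D_k}. \tag{7}$$

We shall study the angle condition

$$s_k^Tu_k\ge c_k\|s_k\|\|u_k\|,\qquad 0<c_k\le1. \tag{8}$$

## 3. Convergence Analysis

**Assumption 1.** The level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ has diameter at most $B$.

**Assumption 2.** The function $f$ is continuously differentiable, and $g$ is $L$-Lipschitz on an open convex set containing $\mathcal L$.

In statements about limits, we suppose that the algorithm does not stop. We begin with uniformly convex functions.

**Theorem 1.** *Let $f$ be uniformly convex with a Lipschitz gradient on $\mathbb R^n$. If (8) holds with $\sum c_k^2=\infty$, then both algorithms with the Armijo rule satisfy $g_k\to0$.*

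*Proof.* Let $\gamma$ be the convexity constant. Then $D_k\ge\gamma\ell_k+\zeta_k$, and (6) and (8) give $\|\tilde y_k\|\le L\ell_k+\zeta_k/c_k$. With or without truncation,

$$|m_k|\le\|g_{k+1}\|\big((L+t)/\gamma+1/c_k\big).$$

By (4) and (7), $a_{k+1}\ge c_k\|g_{k+1}\|/(2+(L+t)/\gamma)$. Armijo steps along directions with $g_k^Td_k=-\|g_k\|^2$ satisfy the Zoutendijk condition $\sum a_k^2<\infty$; see [8, Lemma 3], which does not involve $u$. Hence $\sum c_k^2\|g_{k+1}\|^2<\infty$, so $\liminf\|g_k\|=0$. Since $f_k$ decreases and $f$ is uniformly convex, $x_k$ tends to the minimizer. □

For general functions we need two lemmas. Put $\tau_k=\|w_{k+1}-w_k\|$. The first inequality in (10) below is a discrete form of the classical bound on length by total curvature [20].

**Lemma 1.** *Under Assumptions 1 and 2 and the Wolfe conditions,*

$$a_k\le\|g_k\|\le LB,\qquad a_k\le\frac{L\ell_k}{1-\sigma_2},\qquad \sum_ka_k\ell_k\le\frac{LB^2}{2\sigma_1}. \tag{9}$$

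*In particular, $\sum a_k^2<\infty$. If $g_0,\dots,g_N$ are nonzero, then*

$$\sum_{k<N}\ell_k\le B\Big(1+\sum_{k<N}\tau_k\Big),\qquad \sum_{k<N}\frac{a_k}{a_{k+1}}\ge N-\ln\frac{LB}{\|g_0\|}. \tag{10}$$

*Proof.* The set $\mathcal L$ contains a global minimizer, so $\|g_k\|\le LB$ and $f_0-\min f\le LB^2/2$. Together with (5) and $(1-\sigma_2)a_k\le w_k^Ty_k\le L\ell_k$, this gives (9). Summation by parts gives

$$\sum_{k<N}\ell_k=w_{N-1}^T(x_N-x_0)-\sum_{k=1}^{N-1}(w_k-w_{k-1})^T(x_k-x_0),$$

and hence the first part of (10). For the second part, apply $z\ge1+\ln z$ to each ratio and use $a_0=\|g_0\|$. □

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let MDL⁺-CG use Wolfe steps. Suppose that one of the following holds:*

- *(i) condition (8);*
- *(ii) $u_k=y_k$, in which case we put $c_k=1$;*
- *(iii) $u_k=-g_k$ and the steps are strong Wolfe steps, in which case we put $c_k=1$.*

*Then, with $K=(L+t)/(1-\sigma_2)$ and $G=\|g_{k+1}\|>0$,*

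$$\frac{a_k}{a_{k+1}}\le\frac1G\Big(\frac{2a_k}{c_k}+K\ell_k\Big),\qquad \tau_k\le4a_{k+1}\Big(\frac1{c_kG}+\frac{K\ell_k}{G^2}\Big). \tag{11}$$

*Proof.* We drop the index $k$ on scalars and write $A=\max\{a,|b|\}$. By (5), $a+b\ge(1-\sigma_2)A$. We claim that $h=\max\{g_{k+1}^T\tilde y_k,0\}/D$ satisfies

$$h\le G\Big(\frac1c+\frac{L\ell}{(1-\sigma_2)A}\Big). \tag{12}$$

In case (i), use $\|\tilde y_k\|\le L\ell+\zeta/c$. In case (ii), use $\tilde y_k/D=y_k/(a+b)$. In case (iii), we have $-g_{k+1}^Tg_k\le g_{k+1}^Ty_k\le GL\ell$, so $g_{k+1}^T\tilde y_k\le GL\ell(1+\zeta/a)$. Here $D\ge(1-\sigma_2)(a+\zeta)$ and $A=a$, so (12) follows again.

Since $|b|\le G$, we obtain $|m|\le G(1/c+K\ell/A)$. Now $G^2/a_{k+1}=\|d_{k+1}\|\le G+|m|$ gives the first part of (11).

Next, write $d_{k+1}=hw_k+v$, where

$$v=-\Big(1+\frac{mb}{G^2}\Big)g_{k+1}-\frac{t\ell b}{D}w_k,\qquad \|v\|\le\frac{2G}c+2K\ell.$$

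As $h\ge0$, we have $\big|\|d_{k+1}\|-h\big|\le\|v\|$. Hence $\tau_k\le2\|v\|/\|d_{k+1}\|$, which is the second part. □

**Theorem 2.** *Under the hypotheses of Lemma 2, if $c_k$ is nonincreasing and $\sum c_k^2=\infty$, then $\liminf\|g_k\|=0$.*

*Proof.* Suppose that $\inf\|g_k\|>0$, and put $r_k=a_k/c_k>0$. If $\sum_{k\le N}r_k^2\ge\kappa(N+1)$ for some $\kappa>0$ and all $N$, then Abel summation and the monotonicity of $c_k$ give

$$\sum_{k\le N}a_k^2=\sum_{k\le N}c_k^2r_k^2\ge\kappa\sum_{k\le N}c_k^2.$$

This contradicts Lemma 1. Therefore $\sum_{k\le N}r_k^2=o(N)$ along a sequence of values $N\to\infty$. By the Cauchy-Schwarz inequality, $\sum_{k\le N}r_k=o(N)$ along the same sequence.

Since $c_{k+1}\le c_k\le1$ and $\ell_k\le B$, (11) gives $\tau_k=O(r_{k+1})$. By (10), $\sum_{k<N}\ell_k=o(N)$ along our sequence. The first part of (11) then gives $\sum_{k<N}a_k/a_{k+1}=o(N)$, contradicting the second part of (10). □

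The same lemmas give an iteration bound.

**Theorem 3.** *Assume the hypotheses of Lemma 2 with $c_k=1$; this includes $u_k=s_k$. If $0<\varepsilon\le1$ and $\|g_k\|\ge\varepsilon$ for $0\le k\le N$, then $N\le C\varepsilon^{-4}$. If also $t=0$ and the steps are strong Wolfe steps, then $N\le C\varepsilon^{-3}$. The constant $C$ depends only on $L,B,t,\sigma_1,\sigma_2$.*

*Proof.* By (9) and (11), $a_k/a_{k+1}\le3K\ell_k/\varepsilon$ for $k<N$. Thus (10) yields

$$N\le\ln\frac{LB}\varepsilon+\frac{3KB}\varepsilon\Big(1+\sum_{k<N}\tau_k\Big). \tag{13}$$

Moreover,

$$2a_k\le a_{k+1}+\frac{a_k^2}{a_{k+1}}\le a_{k+1}+\frac{3K}{\varepsilon}a_k\ell_k.$$

Summing and using (9), we get $\sum_{k\le N}a_k=O(\varepsilon^{-1})$. By (11), $\sum_{k<N}\tau_k=O(\varepsilon^{-3})$, and (13) gives the first bound.

If $t=0$, then $m_k\ge0$. The directions $w_k$ and $w_{k+1}$ make angles $\arcsin(|b_k|/G)$ and $\arcsin(a_{k+1}/G)$ with $P_{k+1}w_k$. Hence $\tau_k\le\pi(|b_k|+a_{k+1})/(2\varepsilon)$. This also holds if $P_{k+1}w_k=0$, since then $|b_k|=a_{k+1}=G$. For strong Wolfe steps, $|b_k|\le a_k$, so $\sum_{k<N}\tau_k=O(\varepsilon^{-2})$ and (13) gives the second bound. □

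## 4. Counterexamples and Lower Bounds

We first show that the divergence condition in Theorems 1 and 2 cannot be weakened.

**Theorem 4.** *Let $c_k\in(0,1]$ be nonincreasing with $\sum c_k^2<\infty$, and let $t\ge0$. Fix either the strong Wolfe conditions or the Armijo rule, with any constants. There are a uniformly convex $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient, a constant $\kappa>0$, and a run common to both algorithms such that*

$$s_k^Tu_k\ge\kappa c_k\|s_k\|\|u_k\|\quad\text{for all }k,\qquad \inf_k\|g_k\|>0.$$

*Proof.* Put $T_1=1$ and $T_{k+1}=\min\{T_k+1,1/c_k\}$. This sequence is nondecreasing. Unwinding the recursion gives $T_k\ge\min\{k/2,1/c_{\lfloor k/2\rfloor}\}$, so $\sum T_k^{-2}<\infty$.

*The points.* Take $\omega_0\in(0,1)$ and $\omega_k=\omega\in(0,2)$ for $k\ge1$. Take $\phi_0=1$ and a nonincreasing sequence with

$$\vartheta/T_k\le\phi_k\le\bar\phi/T_k\qquad(k\ge1), \tag{14}$$

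where $\vartheta>0$ and $\bar\phi$ is small. These parameters are specified in the last step.

Start with $\|x_0\|=1$ and write $r_k=\|x_k\|$. Let $w_0=-x_0$. For $k\ge1$, let $w_k$ be the counterclockwise unit vector with $x_k^Tw_k=-r_k\phi_k$. Set

$$\ell_k=\omega_kr_k\phi_k<1,\qquad x_{k+1}=x_k+\ell_kw_k.$$

Then $r_{k+1}^2=r_k^2(1-\omega_k(2-\omega_k)\phi_k^2)$, so $r_k$ decreases to a positive limit. We claim that

$$\|x_i-x_j\|\ge c_*\max\{\ell_i,\ell_j\}\qquad(i<j), \tag{15}$$

with $c_*>0$ uniform over the sequences satisfying (14).

For $i=0$, the distance is at least $\omega_0$. For $k\ge1$, step $k$ increases the polar angle by between $\omega\phi_k/2$ and $3\phi_k$. If the total increase from $i\ge1$ to $j$ is at most $\pi$, the distance is therefore at least a constant times $\phi_i$. Otherwise $j-i>T_i$. Since $T_k\le2T_i$ for $i\le k\le i+T_i$, we then have $\sum_{i\le k<j}\phi_k^2\ge\vartheta^2/(4T_i)$. So $r_i-r_j$ is at least a constant times $\phi_i$. As $\ell_j\le\ell_i\le2\phi_i$, this proves (15).

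*The function.* Let $\chi$ be smooth, supported in the open unit disc, and equal to $1$ near $0$. For $\mu\in[\omega_0,2]$ and small $\eta>0$, define

$$f(x)=\frac\mu2\|x\|^2+\mu\eta\sum_k\ell_kw_k^T(x-x_k)\,\chi\Big(\frac{2(x-x_k)}{c_*\ell_k}\Big).$$

The summands have disjoint supports and uniformly bounded Hessians, and their values and gradients tend to zero uniformly. Thus $f$ is $C^1$ and $g(x)-\mu x$ is $O(\mu\eta)$-Lipschitz. For small $\eta$, $f$ is uniformly convex with constant $\mu/2$, and $g$ is $2\mu$-Lipschitz.

We have $f_k=\mu r_k^2/2$ and $g_k=\mu(x_k+\eta\ell_kw_k)$. In particular, $w_0$ is the direction of $-g_0$. Since $w_k^Tw_{k+1}>0$,

$$\zeta_k=3\mu\eta(\ell_k+\ell_{k+1}w_k^Tw_{k+1})\ge3\mu\eta\ell_k. \tag{16}$$

*The vectors $u_k$.* The vectors $P_{k+1}w_k$ and $P_{k+1}w_{k+1}$ are nonzero and point in the same direction. For $k\ge1$, this holds because both are close to the counterclockwise unit tangent at $x_{k+1}$. For $k=0$, it follows from $P_1w_0=(\eta\ell_1/r_1)P_1w_1$. With $G=\|g_{k+1}\|$, the direction (7) is therefore a positive multiple of $w_{k+1}$ if $m_k$ equals

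$$m_k^*=\frac{G^2}{a_{k+1}}\frac{\|P_{k+1}w_{k+1}\|}{\|P_{k+1}w_k\|}.$$

For small $\bar\phi$ we have $m_k^*\ge G/(2\phi_{k+1})\ge2tG/\mu\ge t\ell_k|b_k|/D_k$. Also $m_k^*=O(T_{k+1})$.

Let $\nu_k\perp w_k$ be the unit vector with $g_{k+1}^T\nu_k>0$. These inner products are bounded away from zero. Put $u_k=w_k+z_k\nu_k$, where $z_k$ solves

$$g_{k+1}^Ty_k+\zeta_k(b_k+z_kg_{k+1}^T\nu_k)=m_k^*D_k+t\ell_kb_k.$$

The left side is $g_{k+1}^T\tilde y_k$ and the right side is nonnegative. So $m_k=m_k^*$ for both algorithms. By (16), $D_k/\zeta_k$ and $\ell_k/\zeta_k$ are bounded. Hence $z_k=O(T_{k+1})=O(1/c_k)$, which is the required angle bound.

*The line search.* For the strong Wolfe conditions, take $\sigma\in(\sigma_1,\sigma_2)$, $\omega_0=\omega=1-\sigma$, $\mu=1$ and $\phi_k=\bar\phi/T_k$. Uniformly in $k$,

$$\frac{b_k}{a_k}=-\sigma+O(\eta),\qquad \frac{f_k-f_{k+1}}{a_k\ell_k}=\frac{1+\sigma}2+O(\eta).$$

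The conditions hold for small $\eta$.

For the Armijo rule, take $\omega_0=1-\delta$, $\omega=2(1-\delta)\sqrt\lambda$ and $\mu=\omega_0/(1-\eta\omega_0)$. The prescribed stepsizes are

$$\alpha_k=\frac{\ell_ka_k}{\|g_k\|^2}=\frac{\omega_k(1-\eta\omega_k)\phi_k^2}{\mu\,(1-\eta\omega_k(2-\eta\omega_k)\phi_k^2)},$$

so $\alpha_0=1$. For $k\ge1$, let $\phi_k$ be the largest number not exceeding $\bar\phi/T_k$ for which $\alpha_k\in\{1,\lambda,\dots\}$. This sequence is nonincreasing. Since $\alpha_k$ increases with $\phi_k$ and is comparable to $\phi_k^2$, (14) holds with $\vartheta$ independent of small $\eta$.

Each prescribed step passes the Armijo test, because $1-\omega_k/2>\delta$. For $k\ge1$, the step $s_k/\lambda$ has decrease ratio $1-\omega/(2\lambda)+O(\eta)<\delta$ and fails. By convexity, all longer steps fail too. □

In Theorem 4 the vectors $u_k$ were chosen adversarially. The next example uses a fixed, natural rule.

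**Theorem 5.** *Let $t\ge0$, $0<\sigma_1<\sigma_2<1$ and $u_k=-g_k$. There are a coercive polynomial on $\mathbb R^2$ and a run of MDL⁺-CG with Wolfe steps for which $\liminf\|g_k\|=1$.*

*Proof.* Take a regular hexagon of side $1$ with vertices $V_j$ in counterclockwise order, with indices modulo $6$. Let $e_j$, $n_j$ and $C_j$ be the unit direction, outward unit normal and midpoint of the side $V_jV_{j+1}$. Then

$$e_j=\tfrac12e_{j+1}+\tfrac{\sqrt3}2n_{j+1},\qquad n_j^Tn_{j+1}=\tfrac12.$$

Fix $\sigma\in(\sigma_1,\sigma_2)$, and put $\mu=6/(1-\sigma_1)$ and $\kappa=(\mu+\sigma)/(2\mu+2)<1/2$. For small $a_0>0$, let

$$x_0=V_0+\frac{e_0}4-\frac{(1-\sigma)a_0}{2\mu}n_0.$$

Prescribe the following data.

| Point | $f$ | $g$ | $\nabla^2f$ |
|---|---|---|---|
| $V_j$ | $0$ | $n_j$ | $0$ |
| $C_j$ | $0$ | $-\mu n_j$ | $I$ |
| $x_0$ | $(1-\sigma)a_0/2+\sigma a_0/4$ | $-a_0e_0$ | $0$ |

The thirteen nodes stay separated as $a_0\to0$. Hermite interpolation therefore gives a polynomial with these data, of fixed degree and with bounded coefficients. Adding $\prod_X\|x-X\|^{2q}$, with the product over the nodes and a fixed large $q$, preserves the data and makes it coercive. All constants in $O(\cdot)$ below are independent of $k$ and of small $a_0$.

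Call $x_k$ a *vertex iterate* if, for some $j$,

$$\|x_k-V_j\|\le a_k^{3/4},\qquad |f_k-\kappa a_k|\le a_k^{3/2},\qquad w_k^Te_j>0. \tag{17}$$

*From a vertex to a midpoint.* Assume (17) with $a=a_k$ small. The Hessian vanishes at $V_j$, so

$$g_k=n_j+O(a^{3/2}),\quad w_k=e_j-an_j+O(a^{3/2}),\quad n_j^T(x_k-V_j)=\kappa a+O(a^{3/2}).$$

The search line passes within $O(a)$ of $C_j$. There its slope is $O(a)$ and its second derivative is close to $1$. We may thus choose $x_{k+1}=C_j+O(a)$ on it with $b_k=-\sigma a$. Then $\ell_k=1/2+O(a^{3/4})$ and

$$f_{k+1}=\mu\Big(\frac12-\kappa\Big)a+O(a^{3/2})=\frac{\mu(1-\sigma)}{2(\mu+1)}a+O(a^{3/2}).$$

Hence $f_k-f_{k+1}=\sigma a\ell_k+O(a^{3/2})$, and (5) holds. By (6), $\theta_k=-3(1-\sigma)a\ell_k+O(a^{3/2})<0$. So (7) and (4) give

$$m_k=\frac{\mu(\mu+1)+O(a)}{(1-\sigma)a},\qquad a_{k+1}=\frac{\mu(1-\sigma)}{\mu+1}a+O(a^2).$$

With $i=k+1$, we have reached the state

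$$x_i=C_j+O(a_i),\qquad w_i=e_j+O(a_i),\qquad f_i=a_i/2+O(a_i^{3/2}). \tag{18}$$

*From a midpoint to the next vertex.* Assume (18) and write $a=a_i$. The search line passes within $O(a)$ of $V_{j+1}$, where its slope is $\sqrt3/2+O(a)$. Choose $x_{i+1}=V_{j+1}+O(a)$ on it with $f_{i+1}=16\kappa a/(3\mu)$. Since $16/(3\mu)=8(1-\sigma_1)/9$,

$$f_i-f_{i+1}\ge\frac a2\Big(1-\frac89(1-\sigma_1)\Big)+O(a^{3/2}).$$

As $\ell_i=1/2+O(a)$ and $b_i>0$, both Wolfe conditions hold.

This time $\zeta_i=3b_i+O(a)$, $D_i=4b_i+O(a)$ and $\tilde y_i=y_i-\zeta_ig_i/a$. Since $-g_{i+1}^Tg_i=\mu/2+O(a)$, we find

$$m_i=\frac{3\mu}{8a}+O(1),\qquad P_{i+1}w_i=\frac12e_{j+1}+O(a),\qquad a_{i+1}=\frac{16}{3\mu}a+O(a^2).$$

Thus $x_{i+1}$ is a vertex iterate. For small slopes, the two steps together multiply $a_k$ by at most $0.9$.

*The first step.* Here $w_0=e_0$. As before, choose $x_1=C_0+O(a_0)$ with $b_0=-\sigma a_0$. Then $f_1=(1-\sigma)a_0/2+O(a_0^2)$ and $f_0-f_1=\sigma a_0\ell_0+O(a_0^2)$. So (5) holds and $\theta_0<0$. Since $g_1^Ty_0=\mu^2+O(a_0)$, we obtain $a_1=(1-\sigma)a_0+O(a_0^2)$, and (18) holds with $i=1$.

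For small $a_0$, the run therefore continues indefinitely with $a_k\to0$. Its gradient norms approach $1$ and $\mu$ alternately. □

It remains to show that Theorems 2 and 3 are sharp even for $u_k=s_k$. We use Whitney's extension theorem in the following form [21, Chapter VI]. Suppose that values and gradients, bounded by $M$, are prescribed on $E\subset\mathbb R^n$, and that for all $x,x'\in E$,

$$\|g(x')-g(x)\|\le M\|x'-x\|,\qquad |f(x')-f(x)-g(x)^T(x'-x)|\le M\|x'-x\|^2. \tag{19}$$

Then the data extend to a function on $\mathbb R^n$ that is bounded by $C(n)M$ and has a $C(n)M$-Lipschitz gradient. The set $E$ need not be closed, since the data extend to its closure by continuity.

**Lemma 3.** *Let $t\ge0$, $\sigma_1\le1/2\le\sigma_2$, and let $q\ge1$ be an integer. There are $\bar\varepsilon,L,B>0$, depending only on $t$ and $q$, with the following property. Let $1\le J\le\infty$, let $0<\varepsilon_i/2\le\varepsilon_{i+1}\le\varepsilon_i\le\bar\varepsilon$, and let $z_0,z_1,\ldots\in\mathbb R^q$ have norm at most $1/100$. Suppose that, for integers $0\le i<j\le J$ with $i\equiv j\pmod 6$,*

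$$R_{ij}:=\|z_{\lceil i/2\rceil}-z_{\lceil j/2\rceil}\|\quad\text{satisfies}\quad R_{ij}^3\ge8\sum_{l=i}^j\varepsilon_l^3. \tag{20}$$

*Then some $f$ on $\mathbb R^{2+2q}$ satisfying Assumptions 1 and 2 has a run of MDL⁺-CG with Wolfe steps, independent of the choice of $u_k$, as follows. After a starting point with $\|g_0\|\ge\varepsilon_0$, it has consecutive stages $0\le i<J$. Stage $i$ contains more than $1/\varepsilon_i$ iterates, all with gradient norm at least $\varepsilon_i$, and one with gradient norm at least $1$.*

*Proof.* Constants in $O(\cdot)$ depend only on $t$ and $q$, and $\bar\varepsilon$ is taken sufficiently small. Use the hexagon notation above, now with side $4$ and centre $0$, in the first factor of $\mathbb R^2\times\mathbb R^q\times\mathbb R^q$. Put

$$Y_i=(V_i,z_{\lfloor i/2\rfloor},z_{\lceil i/2\rceil}),\qquad v_i=\frac{Y_{i+1}-Y_i}{\|Y_{i+1}-Y_i\|},\qquad M_i=\lfloor1/\varepsilon_i\rfloor.$$

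Then $\|v_i-e_i\|\le1/200$. Along $[Y_i,Y_{i+1}]$, one of the last two blocks is constantly $z_{\lceil i/2\rceil}$, and the parity of $i$ determines which one.

Stage $i$ consists of the points $Y_i+l\varepsilon_iv_i/(1+t)$ for $0\le l\le M_i$, followed by the midpoint of $[Y_i,Y_{i+1}]$. If $J$ is finite, we end at $Y_J$, counted as stage $J$. We prescribe $f_0=0$ and $f_{k+1}=f_k-a_k\ell_k/2$. Then the first Wolfe condition holds and $\theta_k=3\ell_kb_k$. Every step will have $b_k\ge-a_k/2$, and either $b_k\le0$ or $\ell_k>1$. Thus (5) will hold and $\zeta_k=0$, so $u_k$ plays no role.

Write a gradient in stage $i$ as $-av_i+p$ with $p\perp v_i$. Each stage will start with $0<a\le\varepsilon_i$, $\|p\|=\varepsilon_i$, and search direction $v_i$.

*The first step.* Take a unit vector $\hat p\perp v_0$. Set $g_0=-\varepsilon_0(v_0+\hat p)$, $g_1=\varepsilon_0(\hat p-v_0)$, $x_1=Y_0$ and $x_0=Y_0-\varepsilon_0w_0/(1+t)$. Then $b_0=0$ and $d_1=2\varepsilon_0v_0$.

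*Steps within a stage.* After a step of length $\ell$, prescribe the gradient $g'=-a'v_i+p'$ with

$$a'=a/2,\qquad p^Tp'=a'(t\ell-a). \tag{21}$$

Then $b=-a'$, $D=a'$ and $g'^Ty=\|g'\|^2-t\ell a'$. If this last number is nonnegative, (7) gives $m=\|g'\|^2/a'$, and the next direction is exactly $mv_i$.

For the $M_i$ short steps, take

$$p'=a'(t\ell-a)\frac p{\|p\|^2}+\varepsilon_i\hat p,$$

where $\hat p$ is now a unit vector orthogonal to $v_i$, $n_i$ and $p$. Since $|t\ell-a|\le\varepsilon_i\le\|p\|$, the first term has norm at most $a'$. Hence $\varepsilon_i\le\|p'\|\le2\varepsilon_i$, $|n_i^Tp'|\le a'$ and $t\ell a'\le\|g'\|^2$.

For the step to the midpoint, put $\Lambda=10(1+t)$ and $p'=-\Lambda n_i+\xi p$, with $\xi$ determined by (21). At this point $a$ and $|n_i^Tp|$ are at most $\varepsilon_i2^{-M_i}$, so $\|\xi p\|=O(2^{-M_i})$. The midpoint gradient is therefore $-\Lambda n_i+O(\varepsilon_i)$, and again $t\ell a'\le\|g'\|^2$.

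*The step to $Y_{i+1}$.* Its length is between $2$ and $2.01$. Put $\varepsilon=\varepsilon_{i+1}$, and write $v_i=v_{i+1}\cos\psi+\nu\sin\psi$ with a unit vector $\nu\perp v_{i+1}$ and $\sin\psi>0$. The closeness of $v_i,v_{i+1}$ to $e_i,e_{i+1}$ shows that $\cos\psi$, $\sin\psi$ and $\nu^Tn_i$ all exceed $0.4$.

Prescribe $g'=-a'v_{i+1}+\varepsilon\nu$, with $a'\in[0,4\varepsilon^2]$ still to be chosen. Uniformly on this interval,

$$b=\varepsilon\sin\psi-a'\cos\psi>0,\qquad m=\frac{\Lambda\nu^Tn_i}{\sin\psi}-t\ell+O(\varepsilon)\ge1.$$

The direction (7) lies in the span of $v_{i+1}$ and $\nu$. Its $\nu$-component vanishes exactly when

$$ma'(a'\sin\psi+\varepsilon\cos\psi)=\varepsilon(a'^2+\varepsilon^2).$$

The left side is smaller than the right at $a'=0$ and larger at $a'=4\varepsilon^2$. Choose a root between them. By descent, the direction is then a positive multiple of $v_{i+1}$, and the next stage can begin.

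Since the slopes halve within a stage, the steps starting in stage $i\ge1$ decrease $f$ by $O(\varepsilon_i^3)$ in total. The first step and stage $0$ decrease it by $O(\varepsilon_0^2)$. By (20), all prescribed values are bounded by a constant, and so are all gradients.

*Interpolation.* Form two clusters for each side of the hexagon: the midpoints lying over it, and the other points of the stages lying over it. Count $x_0$ with the latter points of stage $0$. Distinct clusters are at least $1/2$ apart, so (19) holds between them.

Now take distinct points of one cluster, from stages $i\le j$, at distance $R$. If $i=j$, then $R\ge\varepsilon_i/(1+t)$. If $i<j$, the constant block and (20) give $R\ge R_{ij}/2\ge\varepsilon_i$, where the factor $1/2$ allows for $x_0$. In both cases the two values differ by

$$O\Big(\varepsilon_i^2+\sum_{l=i}^j\varepsilon_l^3\Big)=O(R^2).$$

Either both gradients are $O(\varepsilon_i)$, or both are $-\Lambda n_i+O(\varepsilon_i)$ and the difference of the points is orthogonal to $n_i$. Hence (19) holds with $M$ depending only on $t$ and $q$.

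Take a Whitney extension and add $\max\{\|x\|-5,0\}^2$. This preserves the data and gives Assumptions 1 and 2 with uniform constants. □

**Theorem 6.** *Let $t\ge0$ and $\sigma_1\le1/2\le\sigma_2$. Consider MDL⁺-CG with Wolfe steps and any rule for $u_k$.*

*(a) There are $L,B,c>0$, depending only on $t$, such that for every sufficiently small $\varepsilon>0$, some $f$ on $\mathbb R^{10}$ satisfying Assumptions 1 and 2 has a run with $\|g_k\|\ge\varepsilon$ for all $k\le c\varepsilon^{-4}$.*

*(b) Some $f$ on $\mathbb R^4$ satisfying Assumptions 1 and 2 has a run with $\limsup\|g_k\|\ge1$.*

*Proof.* (a) Take $q=4$, $\varepsilon_i=\varepsilon$ and $J=16^h$. Identify the sixteen base-16 digits with the vectors of $\{0,1\}^4$. If $p<16^h$ has digits $p_1,\dots,p_h$, most significant first, put

$$z_p=\frac1{200}\sum_{l=1}^h\varrho^lp_l,\qquad \varrho=16^{-1/3}<0.4.$$

Then $\|z_p\|\le1/100$. If $p$ and $p'$ first differ in digit $l$, then $|p-p'|<16^{h-l+1}$ and

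$$\|z_p-z_{p'}\|\ge\frac{\varrho^l}{200}\Big(1-\frac\varrho{1-\varrho}\Big)\ge\frac1{600}\Big(\frac{|p-p'|}{16^{h+1}}\Big)^{1/3}.$$

In (20) the two indices differ by $(j-i)/2\ge(j-i+1)/3$. So (20) holds if $16^{h+1}\le(24\cdot600^3\varepsilon^3)^{-1}$. The largest such $h$ gives at least a constant times $\varepsilon^{-3}$ stages, each with more than $1/\varepsilon$ iterates.

(b) Take $q=1$, $J=\infty$, $z_p=2^{-p}/100$ and $\varepsilon_i=2^{-i/2}\varepsilon_0$. Then $R_{ij}\ge2^{-i/2}/200$ and $\sum_{l\ge i}\varepsilon_l^3\le2\varepsilon_i^3$. So (20) holds for small $\varepsilon_0$, and each of the infinitely many stages contains a gradient of norm at least $1$. □

The range of constants in Theorem 6 includes $\sigma_1=0.1$ and $\sigma_2=0.9$, the defaults of the line search [6] used in [8]. At $t=0$ and $u_k=s_k$, Theorems 3 and 6 also show that the worst case with Wolfe steps exceeds that with strong Wolfe steps by a factor of order at least $1/\varepsilon$.

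## 5. Conclusions and Future Research

An acute angle between $u_k$ and $s_k$ does not suffice for either convergence theorem of [8]. Among nonincreasing lower bounds on its cosine, taken up to a constant factor, the exact condition is $\sum c_k^2=\infty$. For $u_k=-g_k$, strong Wolfe steps guarantee convergence, while Wolfe steps can fail on a polynomial. For $u_k=s_k$ the theorems stand. When $\sigma_1\le1/2\le\sigma_2$, their $\liminf$ conclusion cannot be strengthened to a limit, and the worst-case iteration count has order $\varepsilon^{-4}$.

Our Wolfe examples select unfavourable acceptable steps, and we make no claim about a particular line search code. We have not determined whether Theorem 6 holds for all Wolfe constants, or the least dimension in which the exponent $4$ occurs. It would also be interesting to know whether a Lipschitz Hessian permits a weaker angle condition.
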